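# Coordinate-Hiding Secure Gradient Aggregation: Smaller Offline Loads and Converse Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Coordinate-hiding secure aggregation lets a server add $K$-sparse gradients of dimension $d$ from $N$ users and learn nothing but the sum. TinySecAgg, due to Sami and Güler, achieves this for rand-$K$ sparsification with $T$ colluding users and $M+T$ surviving users. Each user sends $K+d/M$ field symbols online and $\Theta(KNd/M)$ offline. In this work, we remove the factor $K$ from the offline load and replace $d$ by $D=\min\{d,2NK\}$, over prime fields of size at least $\max\{d+1,N+M\}$. The loads become $K+O(D/M)$ online and $O(ND/M)$ offline, with perfect privacy, zero error and the same thresholds. If at least one dropout must be tolerated, we prove that the online load is order-optimal. If also $N\le 2T+1$ and at most $O(M)$ dropouts are tolerated, the offline load is order-optimal among all dealer-free schemes, including nonlinear and interactive ones. For top-$K$ sparsification, if the field size also exceeds $12d$, we reduce the known offline load from $\Theta(Nd^2/M)$ to $O((ND/M)\log^2(2D/K))$, with online load $O(K+M+d/M)$.

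***Index Terms*—** Federated learning, secure aggregation, gradient sparsification, secret sharing, converse bounds.

## I. Introduction

In federated learning, a server trains a model by repeatedly adding gradients that users compute on their own data. Secure aggregation (SA) reveals this sum while concealing the summands [1]. Gradient sparsification lowers the communication cost by keeping only $K$ of the $d$ entries of each gradient, chosen at random (rand-$K$) or by magnitude (top-$K$).

Sami and Güler [2] showed that combining the two requires care: a server that sees the selected coordinates over many rounds can reconstruct training data. Their protocol, TinySecAgg, hides both the values and the coordinates under rand-$K$ sparsification. Its online phase is short, but its offline phase encodes two vectors of length $d$ for every selected coordinate. With $d=10^6$ and the other parameters as in [2], each user sends about $5\times10^{10}$ symbols before each aggregation. The recent top-$K$ scheme of Tang, Zhu and Tang [3] encodes two such vectors for every possible coordinate, so its offline load is quadratic in $d$.

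In this work, we ask how much of this cost is necessary. Our starting point is a change of basis under which the vectors with a given support are spanned by $K$ shifts of one sequence. A user can encode that sequence once, and the other users can form the shifts from their shares. We call the resulting framework ShiftSecAgg.

Let $T$ be the collusion threshold, $M+T$ the recovery threshold, and $D=\min\{d,2NK\}$. Over a prime field of size $p\ge\max\{d+1,N+M\}$, our contributions are as follows.

1) For coordinates selected in advance, as in rand-$K$, we give a scheme with online load $K+\lceil D/M\rceil$ and offline load $(N-1)(2\lceil D/M\rceil+K-1)$. Neither load ever exceeds that of TinySecAgg. Allowing the second-round load to double gives offline load $O(ND/M)$ for every $K$.

2) We prove that any scheme tolerating a dropout needs $K$ symbols in the first online round and $\min\{d,NK\}/M$ in the second. Our online load is therefore exactly optimal when $d\le NK$.

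3) If a dropout is tolerated and $N\le2T+1$, we prove that every dealer-free scheme has offline load $\Omega(ND/(N-T))$. This matches our construction when $N-T=O(M)$. For one-pass schemes, a class containing [2] and [3], we prove the matching bound $\Omega(ND/M)$ without this last condition.

4) For coordinates selected online, as in top-$K$, and $p>12d$, we achieve offline load $O((ND/M)\log^2(2D/K))$ with online load $O(K+M+d/M)$. Privacy and recovery remain perfect for every input.

## II. Related Works

For unrestricted inputs, Zhao and Sun [4] showed that the optimal loads of the two online rounds are $d$ and $d/M$. LightSecAgg [5] attains them without a dealer, with offline load $(N-1)d/M$. The communication and randomness requirements of SA are studied further in [6], [7]. Lower bounds for unrestricted inputs do not transfer directly to sparse inputs, which have much less entropy.

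Among sparsified schemes, [8] discloses the selected coordinates, and [9] hides them using two non-colluding servers and computational assumptions. The closest works are [2] and [3]. To our knowledge, they give the best previous guarantees for perfectly private, coordinate-hiding aggregation with one server and a short first round. Neither proves a converse. Reference [3] identifies its offline overhead as a limitation and suggests relaxing to computational security.

Chen, Özgür, Cormode and Bharadwaj [10] compress one-hot inputs linearly before aggregation. They show that in their masking model each user's message must be as long as a description of the whole sum. Our replacement of $d$ by $D$ follows their compression principle. Lower bounds for general unconditionally secure computation appear in [11], [12]. Our offline converse builds on the classical partition and cut-and-paste arguments [13].

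Our constructions use several known tools. These are packed secret sharing and Lagrange coding [14], [15], precomputed masks [16], and multiplication of packed shares by public vectors [17]. Power sums are the syndromes of Reed–Solomon codes [18] and have been used for anonymous broadcast [19]. The top-$K$ construction uses shifted one-time tables [20] and batch codes [21]; the latter were used to share sparse vectors in [22]. What we add is the reuse of one encoded sequence for all $K$ coordinates, a way to hide how the nonzero entries are spread over the packed shards, and the converse bounds.

## III. Problem Formulation

We consider one aggregation with $N$ users and a server. Throughout, $1\le K,M\le d$ and $M+T\le N$. The field $\mathbb F_p$ has prime size $p\ge\max\{d+1,N+M\}$, and
$$D\triangleq\min\{d,2NK\}.$$
The condition $p>d$ is not needed in [2], but it holds for the field used there, $p=2^{32}-5$. Logarithms without a subscript have base 2.

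User $i$ has an input $I_i=(\mathcal K_i,\mathbf x_i)$. Here $\mathcal K_i\subseteq[d]$ has size $K$, and $\mathbf x_i\in\mathbb F_p^d$ vanishes outside $\mathcal K_i$.

### A. Sparsification

With *preselected coordinates*, user $i$ knows $\mathcal K_i$ in the offline phase and learns $\mathbf x_i$ afterwards. This covers rand-$K$. With *adaptive coordinates*, the whole input arrives after the offline phase. This covers top-$K$ and any other selection rule.

### B. Communication Model

Users have independent private randomness, and there is no trusted dealer. In the offline phase, they exchange messages over private pairwise links, in any number of rounds.

The online phase has two rounds. First, user $i$ broadcasts a message $X_i$, and the set $\mathcal U_1$ of users whose messages arrive in time is announced. Next, each $j\in\mathcal U_1$ sends the server a message $Y_j$, computed from its own data, $\mathcal U_1$ and $\{X_i\}_{i\in\mathcal U_1}$. These messages arrive from a set $\mathcal U_2\subseteq\mathcal U_1$.

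Message lengths are fixed in advance and counted in whole symbols of $\mathbb F_p$. We write $R_0$, $R_1$ and $R_2$ for the largest number of symbols that a user sends offline, in the first round and in the second round. As in [2], a broadcast is counted once.

A scheme is *one-pass* if the offline messages sent by user $i$, and its message $X_i$, depend only on its own input and randomness. The schemes of [2], [3], [5] and of this paper are one-pass.

### C. Threat Model and Secure Aggregation

The server and a set $\mathcal T$ of at most $T$ users are honest but curious. Their *view* consists of the inputs, randomness and received messages of $\mathcal T$, together with $X_1,\dots,X_N$ and $\{Y_j\}_{j\in\mathcal U_1}$. Thus late messages are visible to the adversary, as in [2, App. D]. We impose two requirements.

*1) Correctness:* Whenever $|\mathcal U_2|\ge M+T$, the server recovers
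$$\mathbf x_{\rm agg}\triangleq\sum_{i\in\mathcal U_1}\mathbf x_i$$
without error from $\{X_i\}_{i\in\mathcal U_1}$ and $\{Y_j\}_{j\in\mathcal U_2}$.

*2) Privacy:* For every $|\mathcal T|\le T$ and $|\mathcal U_1|\ge M+T$, the distribution of the view depends on the inputs only through $\mathbf x_{\rm agg}$ and $\{I_i\}_{i\in\mathcal T}$.

The second requirement is the zero mutual information condition of [2, Thm. 1], for every distribution of the inputs. Our question is the following.

- How small can the offline and online loads be under these two requirements?

## IV. The ShiftSecAgg Framework

The framework expresses a sparse vector as a public linear function of secrets that can be shared offline.

**Definition 1.** A *masked representation* with $L$ shards consists of:

- linear maps $H_1,\dots,H_L:\mathbb F_p^d\to\mathbb F_p^m$ that are jointly injective on vectors with at most $NK$ nonzero entries;
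- a finite abelian group $\Gamma$, and a description $z(I)\in\Gamma$ of each input $I=(\mathcal K,\mathbf x)$;
- secret vectors $\mathbf s_n\in\mathbb F_p^{m'}$ and $\mathbf r_n\in\mathbb F_p^m$, determined by $\mathcal K$ and a mask $\omega\in\Gamma$;
- public matrices $C_n(X)\in\mathbb F_p^{m\times m'}$ for $X\in\Gamma$.

For all $I$, $\omega$ and $n\in[L]$, these must satisfy
$$H_n\mathbf x=C_n\big(z(I)-\omega\big)\,\mathbf s_n+\mathbf r_n. \tag{1}$$
We further require either that $L=\lceil M/2\rceil$, or that $L=M$ and $C_n$ does not depend on $n$.

If the secret vectors do not depend on $\mathcal K$, the protocol below supports adaptive coordinates.

### A. Offline Phase

Fix distinct public points $\alpha_1,\dots,\alpha_N,\beta_1,\dots,\beta_L\in\mathbb F_p$. User $i$ draws a uniform mask $\omega_i\in\Gamma$ and computes its secret vectors $\mathbf s_{in},\mathbf r_{in}$. It then draws two vector polynomials, independently and uniformly subject to
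$$
\begin{aligned}
\deg f_i&<L+T, & f_i(\beta_n)&=\mathbf s_{in}\quad(n\in[L]),\\
\deg g_i&<M+T, & g_i(\beta_n)&=\mathbf r_{in}\quad(n\in[L]).
\end{aligned}\tag{2}
$$
It sends $f_i(\alpha_j)$ and $g_i(\alpha_j)$ to each user $j\ne i$.

### B. Online Phase

User $i$ broadcasts $X_i=z(I_i)-\omega_i$. Let $C(X;\alpha)$ be the matrix polynomial in $\alpha$ of least degree with $C(X;\beta_n)=C_n(X)$ for all $n\in[L]$. In both cases of Definition 1, its degree is at most $M-L$. Define
$$\varphi(\alpha)\triangleq\sum_{i\in\mathcal U_1}\big(C(X_i;\alpha)f_i(\alpha)+g_i(\alpha)\big). \tag{3}$$
User $j$ computes $Y_j=\varphi(\alpha_j)$ from its shares and sends it to the server. By (1) and (2),
$$\deg\varphi<M+T,\qquad \varphi(\beta_n)=H_n\mathbf x_{\rm agg}\quad(n\in[L]). \tag{4}$$
The server interpolates $\varphi$ and solves (4) for $\mathbf x_{\rm agg}$. The loads are
$$R_0=(N-1)(m+m'),\qquad R_1=\lceil\log_p|\Gamma|\rceil,\qquad R_2=m. \tag{5}$$

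### C. Representations

Fix distinct nonzero points $a_1,\dots,a_d\in\mathbb F_p$. In the first two representations, $\Gamma$ is the additive group of polynomials over $\mathbb F_p$ of degree less than $K$. The description $z(I)$ is the unique $P(\xi)=\sum_{k<K}P_k\xi^k$ with $P(a_\ell)=\mathbf x(\ell)$ for all $\ell\in\mathcal K$.

*1) Power-sum representation:* Let $L=M$, $m=\lceil D/M\rceil$ and $m'=m+K-1$. For $j\ge0$, define
$$y_j\triangleq\sum_{\ell\in[d]}\mathbf x(\ell)a_\ell^j,\qquad u_j\triangleq\sum_{\ell\in\mathcal K}a_\ell^j .$$
The sequence $(u_j)$ depends only on $\mathcal K$, and
$$y_j=\sum_{\ell\in\mathcal K}P(a_\ell)a_\ell^j=\sum_{k=0}^{K-1}P_k\,u_{j+k}. \tag{6}$$
Cut $(y_j)$ into disjoint blocks and $(u_j)$ into overlapping blocks:
$$H_n\mathbf x=(y_{(n-1)m},\dots,y_{nm-1})^{\rm T},\qquad \mathbf s_n=(u_{(n-1)m},\dots,u_{nm+K-2})^{\rm T}.$$
Let $C(P)$ be the $m\times m'$ Toeplitz matrix whose $(r,c)$ entry is $P_{c-r}$, taken to be zero unless $0\le c-r<K$. Equation (6) states that $H_n\mathbf x=C(P)\mathbf s_n$, with the same matrix for every $n$. Since $C(P)$ is linear in $P$, (1) holds with $\mathbf r_n=C(\omega)\mathbf s_n$.

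For injectivity, note that two vectors with at most $NK$ nonzero entries differ in at most $D$ positions. Any $D$ columns of $(a_\ell^j)_{0\le j<D,\,\ell\in[d]}$ form an invertible Vandermonde matrix, and $Mm\ge D$.

*2) Indicator representation:* Let $L=\lceil M/2\rceil$ and $m=m'=\lceil d/L\rceil$. Let $H_n$ extract the $n$th shard of a vector padded with zeros to length $Lm$. If $\mathbf b$ is the indicator vector of $\mathcal K$, then
$$\mathbf x(\ell)=(P-\omega)(a_\ell)\,\mathbf b(\ell)+\omega(a_\ell)\,\mathbf b(\ell).$$
Take $\mathbf s_n$ and $\mathbf r_n$ to be the shards of $\mathbf b$ and of $(\omega(a_\ell)\mathbf b(\ell))_\ell$. Then (1) holds with $C_n(X)$ diagonal, with entries $X(a_\ell)$ on shard $n$ and zeros on the padding.

*3) Bucket representation:* This representation has secrets that do not depend on $\mathcal K$. It is constructed in App. B.

## V. Discussion

TinySecAgg spans the vectors supported on $\mathcal K$ by $K$ one-hot vectors and encodes each one separately. By (6), the same space is spanned, after a public transformation, by $K$ consecutive shifts of $(u_j)$. The overlap of $K-1$ entries lets every shift be read off within a shard. All shards undergo the same operation, so the users can apply it to their shares without raising the degree of the encoding polynomial.

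The overlap costs more than the shard itself when $K>D/M$. The indicator representation handles this range. It applies a different matrix to each shard, and makes room for the extra degree by using half as many shards.

Adaptive coordinates bring a further difficulty. All $K$ entries may fall in one shard, and the number in each shard must stay hidden. The bucket representation prepares every shard for a geometric range of occupancies and selects among them with masked bits. Interpolation then lets one short message control the selected tables without identifying them.

## VI. Theoretical Analysis

We first state the guarantees of the framework, and then the converse.

**Theorem 1 (Privacy).** *With any masked representation, ShiftSecAgg satisfies the privacy requirement of Section III against the server and up to $T$ users.*

*Proof:* See App. A. □

**Theorem 2 (Communication Complexity).** *For every prime $p\ge\max\{d+1,N+M\}$, ShiftSecAgg achieves each of the following.*

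*(a) With preselected coordinates,*
$$R_1=K,\qquad R_2=\lceil D/M\rceil,\qquad R_0=(N-1)\big(2\lceil D/M\rceil+K-1\big).$$

*(b) With preselected coordinates,*
$$R_1=K,\qquad R_2\le\lceil 2D/M\rceil,\qquad R_0\le4(N-1)\lceil D/M\rceil.$$

*(c) With adaptive coordinates and $p>12d$,*
$$R_1=O\Big(K\log\frac{2d}{D}+M\Big),\qquad R_2=O\Big(\frac DM\Big),\qquad R_0=O\Big(\frac{ND}{M}\log^2\frac{2D}{K}\Big),$$
*where the implied constants are absolute.*

*Proof:* Part (a) is (5) for the power-sum representation.

If $K\le D/M$, part (b) follows from (a). If $K>D/M$, then $D=d$, because $2NK/M>K$. The indicator representation then has $m=m'\le\lceil2D/M\rceil$, and (5) gives (b).

Part (c) is proved in App. B. □

*Remark 1:* For $m\ge1$ we have $2m+K-1\le2Km$, so no load in (a) exceeds the corresponding load of TinySecAgg. In (c), if $D<d$ then $K\log(2d/D)\le d/N\le d/M$. The total online load is therefore always $O(K+M+d/M)$. This is at most the order achieved in [3] when $M\le\max\{K,\sqrt d\}$, although our constants are larger.

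**Theorem 3 (Computation Complexity).** *In the scheme of Theorem 2(a), each user performs $\tilde O(N(K+D/M))$ field operations in each phase, where $\tilde O$ hides factors polylogarithmic in $Nd$.*

*Proof:* Multiplication, power series division, interpolation and multipoint evaluation of size $v$ each take $\tilde O(v)$ field operations [23].

(Offline) The generating function of $(u_j)$ is $\sum_{\ell\in\mathcal K}(1-a_\ell\xi)^{-1}$. Adding these fractions along a binary tree and expanding the result takes $\tilde O(Mm+K)$ operations. The vectors $\mathbf r_n$ require $M$ convolutions of length $O(m+K)$. Each of the $2m+K-1$ scalar polynomials in (2) is sampled and evaluated in $\tilde O(N)$ operations.

(Online) The user interpolates $P$ in $\tilde O(K)$ operations. It evaluates (3) by at most $N$ convolutions of length $O(m+K)$. □

The corresponding cost in [2, Thm. 3] is $\tilde O(NKd/M)$ in each phase.

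**Theorem 4 (Correctness).** *With any masked representation, the server recovers $\mathbf x_{\rm agg}$ whenever $|\mathcal U_2|\ge M+T$.*

*Proof:* By (4), any $M+T$ messages $Y_j$ determine $\varphi$, and hence $H_n\mathbf x_{\rm agg}$ for all $n$. The aggregate has at most $NK$ nonzero entries, so these values determine it. □

For the power-sum representation, the last step is a Vandermonde inversion if $D=d$, and Reed–Solomon syndrome decoding [18] otherwise.

**Theorem 5 (Converse).** *Let $M+T<N$, and let $D_0=\min\{d,\lfloor N/2\rfloor K\}$. Every correct and private scheme in the model of Section III, with preselected or adaptive coordinates, satisfies the following.*

*(a) $R_1\ge K$ and $R_2\ge\min\{d,NK\}/M$.*

*(b) If $N\le2T+1$, then*
$$R_0\ge\frac{(N-1)D_0}{2(N-T-1)}.$$

*(c) If $N\le2T+1$ and the scheme is one-pass, then $R_0\ge(N-1)D_0/M$.*

*Proof:* See App. C. □

**Corollary 1 (Optimality).** *Let $M+T<N$, with preselected coordinates. The scheme of Theorem 2(a) has the minimum $R_1$. Its $R_2$ is the minimum if $d\le NK$, and at most twice the minimum otherwise.*

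*If also $N\le2T+1$, the optimal loads of one-pass schemes are*
$$R_1=K,\qquad R_2=\Theta(D/M),\qquad R_0=\Theta(ND/M),$$
*and Theorem 2(b) attains these orders simultaneously. If in addition $N-T=O(M)$, the same holds among all schemes.*

*Proof:* Compare Theorems 2 and 5, using $D\ge M$, $\min\{d,NK\}\ge D/2$ and $D_0\ge D/6$. □

## VII. Numerical Comparison

Table I lists the loads, ignoring rounding. Our schemes compute the exact aggregate, so replacing TinySecAgg by either preselected scheme leaves training unchanged. We report symbol counts only and have run no training experiments.

**TABLE I. Per-user loads in field symbols**

| Scheme | Coordinates | Online, $R_1+R_2$ | Offline, $R_0/(N-1)$ |
|---|---|---|---|
| LightSecAgg [5] | all | $d+d/M$ | $d/M$ |
| TinySecAgg [2] | preselected | $K+d/M$ | $2Kd/M$ |
| Theorem 2(a) | preselected | $K+D/M$ | $2D/M+K-1$ |
| Theorem 2(b) | preselected | $\le K+2D/M$ | $\le4D/M$ |
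| Tang et al. [3] | adaptive | $K+\log_p\binom dK+d/M$ | $2d^2/M$ |
| Theorem 2(c) | adaptive | $O(K\log\frac{2d}D+M+\frac DM)$ | $O(\frac DM\log^2\frac{2D}K)$ |

Consider the setting $N=100$, $T=50$, $M=40$, $K=0.01d$ of [2], with $d=10^6$. TinySecAgg and Theorem 2(a) both send $35{,}000$ symbols online, which is optimal by Theorem 5(a). The offline load falls from $4.95\times10^{10}$ to $5.94\times10^6$ symbols, a factor of more than $8{,}000$. It is within a factor of $12$ of the lower bound for all schemes, and within a factor of $5$ of the bound for one-pass schemes.

## VIII. Conclusion

With preselected coordinates, hiding a sparse gradient requires no more offline communication, in order, than LightSecAgg spends on a dense vector of length $\min\{d,2NK\}$. Corollary 1 gives the conditions under which all three loads are order-optimal.

Three gaps remain. We prove no offline converse for $N>2T+1$. For schemes that are not one-pass, our offline bounds differ by a factor of order $(N-T)/M$. For adaptive coordinates, we do not know whether the logarithmic factors and the additive $M$ in Theorem 2(c) are necessary.

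## Appendix A: Proof of Theorem 1

Fix the inputs, $\mathcal U_1$ and $\mathcal T$. Choose a set $\mathcal T'\supseteq\mathcal T$ of exactly $T$ users. Let $Z$ consist of the inputs and randomness of the users in $\mathcal T$, together with
$$X_i,\quad f_i(\alpha_j),\quad g_i(\alpha_j)\qquad(i\notin\mathcal T,\ j\in\mathcal T'). \tag{7}$$
The adversary's view is a function of $(Z,\varphi)$, so it suffices to study this pair.

Consider the $L+T$ points $\{\beta_n\}_{n\in[L]}\cup\{\alpha_j\}_{j\in\mathcal T'}$. Under either degree bound in (2), evaluation at these points is a surjective linear map. Hence, given $\omega_i$, the shares of user $i$ in (7) are jointly uniform. The message $X_i=z(I_i)-\omega_i$ is also uniform, and different users have independent randomness. The variables in (7) are therefore jointly uniform and independent of the randomness of $\mathcal T$. It follows that the distribution of $Z$ depends only on $\{I_i\}_{i\in\mathcal T}$.

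Since $|\mathcal U_1|>T$, there is a user $h\in\mathcal U_1\setminus\mathcal T$. Let $\mathcal V$ be the space of $\mathbb F_p^m$-valued polynomials of degree less than $M+T$ that vanish at the $L+T$ points above. Condition on $Z$, on all masks, and on all polynomials in (2) other than $g_h$. Then $g_h$ is uniform on a coset of $\mathcal V$. By (3) and (4), so is $\varphi$.

The coset of $\varphi$ is determined by its values at the $L+T$ points. The values $\varphi(\beta_n)$ equal $H_n\mathbf x_{\rm agg}$. The values $\varphi(\alpha_j)$ for $j\in\mathcal T'$ are functions of $Z$, by (3). Thus the conditional distribution of $\varphi$ given $Z$ depends only on $Z$ and $\mathbf x_{\rm agg}$. □

## Appendix B: Adaptive Coordinates

We use a standard expansion lemma. Its proof is probabilistic, but the resulting sets are fixed once and work for every input.

**Lemma 1.** *Let $c\in\{1,3\}$, $1\le k\le v$ and $w=\lceil\log(v/k)\rceil+10$. There are sets $G_1,\dots,G_v\subseteq[2ck]$, each of size at most $w$, such that any $s\le k$ of them cover at least $cs$ elements.*

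*Proof:* Form each set from $w$ independent uniform draws. For $1\le s\le k$, the probability that some $s$ of the sets lie inside a set of size $cs$ is at most
$$\binom vs\binom{2ck}{cs}\Big(\frac s{2k}\Big)^{ws}\le\left[e^{c+1}\frac v{2k}\Big(\frac s{2k}\Big)^{w-c-1}\right]^s\le\left[\frac{(2e)^4}{2^{11}}\right]^s<2^{-s}.$$
These probabilities sum to less than one. □

**Lemma 2.** *Let $p>12d$. There is a masked representation whose secrets do not depend on $\mathcal K$, whose maps $H_n$ split $\mathbf x$ into shards, and for which*
$$m=O(d/M),\qquad m'=O\big(m\log^2(2d/K)\big),\qquad\log_p|\Gamma|=O(K+M).$$

*Proof:* Let $L=\lceil M/2\rceil$ and $m=\lceil d/L\rceil$, and pad $\mathbf x$ with zeros to length $Lm\le2d$.

*Buckets.* Put
$$k_0=\lceil K/L\rceil,\qquad J=\lceil\log(m/k_0)\rceil,\qquad k_j=\min\{2^jk_0,m\}\quad(0\le j\le J).$$
Then $k_J=m$, $\sum_jk_j\le3m$ and $J\le\log(2d/K)+1$.

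For each shard $n$ and level $j$, apply Lemma 1 with $(v,k,c)=(m,k_j,1)$. Regard each element $b\in[2k_j]$ as a *bucket*, containing the coordinates $\ell$ of shard $n$ with $b\in G_\ell$. Discard empty buckets. A coordinate lies in at most $J+10$ buckets of each level. By Hall's theorem, any $k_j$ or fewer coordinates of the shard can be assigned to distinct level-$j$ buckets containing them.

Over all shards and levels there are at most $6Lm\le12d$ buckets. Let $\mathbb E$ be a field of characteristic two with $12d\le|\mathbb E|<24d$. Give the buckets distinct labels $\gamma_b\in\mathbb F_p$ and distinct labels $\delta_b\in\mathbb E$.

Give the members $\ell$ of bucket $b$ distinct binary names $\nu_b(\ell)$ of length $\lambda_b=\lceil\log|b|\rceil$. For $\theta\in\mathbb E$, let $[\theta]_b$ denote its first $\lambda_b$ bits in a fixed basis over $\mathbb F_2$. This map is additive and surjective.

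*Description.* Let shard $n$ of $\mathbf x$ have $K_n$ nonzero entries, and let $j(n)$ be the least level with $k_{j(n)}\ge K_n$. Set $h_{nj}=1$ if $j=j(n)$, and $h_{nj}=0$ otherwise. For a bucket $b$ in shard $n$ and level $j$, write $h_b=h_{nj}$, and call $b$ *active* if $h_b=1$.

Since $k_{j(n)}\le k_0+2K_n$, the number of active buckets is at most
$$\sum_n2k_{j(n)}\le2Lk_0+4K\le\kappa\triangleq6K+2L.$$
Assign the nonzero coordinates to distinct active buckets containing them, by a fixed rule. By interpolation, choose polynomials $V$ over $\mathbb F_p$ and $W$ over $\mathbb E$, both of degree less than $\kappa$, such that for every active bucket $b$:

- if $\ell$ is assigned to $b$, then $V(\gamma_b)=\mathbf x(\ell)$ and $[W(\delta_b)]_b=\nu_b(\ell)$;
- if nothing is assigned to $b$, then $V(\gamma_b)=0$.

For every coordinate $\ell$, we then have
$$\mathbf x(\ell)=\sum_{b\ni\ell}V(\gamma_b)\,\mathbf 1\big\{h_b=1,\ [W(\delta_b)]_b=\nu_b(\ell)\big\}. \tag{8}$$
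Let $z(I)=(V,W,h)$. The group $\Gamma$ consists of all triples formed by two polynomials of degree less than $\kappa$, over $\mathbb F_p$ and $\mathbb E$ respectively, and a vector in $\mathbb F_2^{L(J+1)}$. Since $|\mathbb E|\le p^2$ and $2^{J+1}\le4d<p$, we have $|\Gamma|\le p^{3\kappa+L}$.

*Secrets.* Write the mask as $\omega=(V',W',h')$. For each bucket $b$, string $\nu\in\{0,1\}^{\lambda_b}$ and bit $\eta$, define
$$\sigma_{b,\nu,\eta}=\mathbf 1\big\{h'_b=\eta,\ [W'(\delta_b)]_b=\nu\big\},\qquad\tau_{b,\nu,\eta}=V'(\gamma_b)\,\sigma_{b,\nu,\eta}.$$
Let $\mathbf s_n$ list these symbols for the buckets of shard $n$, and let $\mathbf r_n=\mathbf 0$. The secrets depend only on $\omega$. A bucket contributes $4\cdot2^{\lambda_b}\le8|b|$ symbols, so we may take $m'=8m(J+1)(J+10)$.

Finally, write the public message as $X=z(I)-\omega=(\hat V,\hat W,\hat h)$. The term for $b$ in (8) equals
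$$\hat V(\gamma_b)\,\sigma_{b,\nu,\eta}+\tau_{b,\nu,\eta},\qquad\text{where }\ \nu=\nu_b(\ell)\oplus[\hat W(\delta_b)]_b,\quad\eta=1\oplus\hat h_b.$$
The indices and coefficients in this expression depend only on $X$, $b$ and $\ell$. Every bucket containing $\ell$ belongs to the shard of $\ell$. Hence (8) has the form (1). □

*Proof of Theorem 2(c):* If $d\le12NK$, then $d\le6D$, and the claim follows from Lemma 2 and (5).

Suppose that $d>12NK$, so that $D=2NK$. Apply Lemma 1 with $(v,k,c)=(d,D,3)$, which gives $w=O(\log(2d/D))$. Draw a matrix $A\in\mathbb F_p^{6D\times d}$ whose column $\ell$ has independent uniform entries on $G_\ell$ and zeros elsewhere.

If $\mathbf x$ has exactly $s$ nonzero entries, with $1\le s\le D$, then at least $3s$ entries of $A\mathbf x$ are independent and uniform. The probability that $A\mathbf x=\mathbf 0$ for some such $\mathbf x$ is therefore at most
$$\sum_{s=1}^D(dp)^sp^{-3s}\le\sum_{s=1}^Dp^{-s}<1.$$
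Fix a matrix $A$ for which this event does not occur. It is injective on vectors with at most $NK$ nonzero entries.

Each vector $A\mathbf x_i$ has length $6D<d$ and at most $K'=\min\{wK,6D\}$ nonzero entries. Apply Lemma 2 to these vectors, with $(6D,K')$ in place of $(d,K)$, and compose its maps $H_n$ with $A$. Since $K\le K'\le wK$, (5) gives the stated loads. □

## Appendix C: Proof of Theorem 5

An *execution* is a choice of inputs together with a choice of randomness that has positive probability. We take $\mathcal U_1=[N]$ unless stated otherwise.

### A. Online Loads

Fix all coordinate sets, all randomness, and all vectors except $\mathbf x_1$. This fixes the offline messages. Take $\mathcal U_2=[N]\setminus\{1\}$, which is allowed because $M+T<N$. The messages used by the server then depend on $\mathbf x_1$ only through $X_1$. By correctness, the $p^K$ choices of $\mathbf x_1$ give distinct messages $X_1$. Hence $R_1\ge K$.

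For the second round, let
$$E=(X_1,\dots,X_N,Y_1,\dots,Y_T).$$
Two operations on the inputs preserve the distribution of $E$.

1) *Replacing $I_N$ by any input.* The offline phase and the messages $X_i$ do not depend on the set of survivors. Thus $E$ can be computed from the view of the coalition $[T]$ in a run where the announced set is $[N-1]$. By privacy, the distribution of that view does not depend on $I_N$.

2) *Exchanging the inputs of two users.* This preserves the sum, so privacy for $\mathcal T=\emptyset$ applies.

These operations connect all tuples of inputs. Therefore some value $E^*$ of $E$ is possible under every tuple. Take $\mathcal U_2=[M+T]$. Among executions with $E=E^*$, the aggregate is determined by the $M$ messages $Y_{T+1},\dots,Y_{T+M}$. It can be any vector supported on the first $\min\{d,NK\}$ coordinates. Hence $MR_2\ge\min\{d,NK\}$, which proves (a).

### B. Offline Load

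Assume $N\le2T+1$, and put $t=\lfloor N/2\rfloor$. Then
$$M\le N-T-1\le t\le T.$$
Fix a user $i$ and a set $\mathcal S$ of $N-T-1$ other users. Partition the users into $\mathcal A\ni i$ and $\mathcal B\supseteq\mathcal S$, with $|\mathcal B|=t$.

Now let $E$ consist of all online messages and all offline messages between $\mathcal A$ and $\mathcal B$, *except* those between $i$ and $\mathcal S$.

**Lemma 3.** *There are $p^{D_0}$ executions that have the same value of $E$, have aggregate zero, and have pairwise distinct values of $\sum_{u\in\mathcal A}\mathbf x_u$.*

*Proof:* Call a pair of users *free* if $E$ is part of the view of some coalition of at most $T$ users containing neither of them. By privacy, replacing the inputs of a free pair by two inputs with the same sum preserves the distribution of $E$. The following pairs are free.

- Pairs inside $\mathcal A$ are free, using the coalition $\mathcal B$.
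- Pairs inside $\{i\}\cup\mathcal S$ are free, using the complementary coalition. It has $T$ members and contains an endpoint of every link recorded in $E$.
- Pairs inside $\mathcal B$ are free. If $N\le2T$, use the coalition $\mathcal A$. If $N=2T+1$, then $\mathcal B=\mathcal S$ and the previous case applies.

Choose distinct users $i_1,\dots,i_t\in\mathcal A$ with $i_t=i$. List $\mathcal B$ as $j_1,\dots,j_t$, with $j\triangleq j_t\in\mathcal S$. Any vector $\mathbf v$ supported on $[D_0]$ is a sum $\mathbf v_1+\dots+\mathbf v_t$ of vectors with at most $K$ nonzero entries each.

Start from a fixed tuple of inputs in which every vector is zero. For $k=1,\dots,t$, give users $i$ and $j$ inputs with vectors $\mathbf v_k$ and $-\mathbf v_k$. Then, if $k<t$, exchange the inputs of $i$ and $i_k$, and those of $j$ and $j_k$. Each step acts on a free pair and preserves its sum.

The final tuple has aggregate zero, its sum over $\mathcal A$ is $\mathbf v$, and $E$ still has its initial distribution. Fix a value in the support of that distribution. For each $\mathbf v$, select an execution that attains this value. □

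*Proof of (b):* Suppose that two executions from Lemma 3, with sums $\mathbf v\ne\mathbf v'$ over $\mathcal A$, agree on all offline messages between $i$ and $\mathcal S$. They then agree on all online messages and on all messages between $\mathcal A$ and $\mathcal B$.

Form a hybrid execution, taking the inputs and randomness of $\mathcal A$ from the first and those of $\mathcal B$ from the second. By induction over the messages, every user in $\mathcal A$ receives and sends what it did in the first execution, and every user in $\mathcal B$ what it did in the second. The server therefore outputs zero. The true aggregate is $\mathbf v-\mathbf v'\ne\mathbf 0$, contradicting correctness.

Let $\ell_{ij}$ be the number of offline symbols sent from $i$ to $j$. We have shown that
$$\sum_{j\in\mathcal S}(\ell_{ij}+\ell_{ji})\ge D_0$$
for every $i$ and every set $\mathcal S$ of $N-T-1$ other users. Averaging over $\mathcal S$ and summing over $i$ gives
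$$2NR_0\ge\sum_i\sum_{j\ne i}(\ell_{ij}+\ell_{ji})\ge\frac{N(N-1)D_0}{N-T-1},$$
which proves (b).

*Proof of (c):* Let $\mathcal S_0$ be any set of $M$ users other than $i$. Extend it to a set $\mathcal S$ as above, and take
$$\mathcal U_2=\mathcal S_0\cup\big([N]\setminus(\{i\}\cup\mathcal S)\big),$$
which has $M+T$ members.

Suppose that two executions from Lemma 3 agree on the messages from $i$ to $\mathcal S_0$, and form the same hybrid. Since the scheme is one-pass, each user sends the same offline and first-round messages as in the execution it was taken from. Every offline message that a member of $\mathcal U_2$ receives from the other side of the partition is either recorded in $E$ or sent from $i$ to $\mathcal S_0$. Hence the messages $\{Y_j\}_{j\in\mathcal U_2}$ are unchanged, and the server again outputs zero incorrectly.

It follows that $\sum_{j\in\mathcal S_0}\ell_{ij}\ge D_0$. Averaging over $\mathcal S_0$ gives $R_0\ge(N-1)D_0/M$. □
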